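\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\restate}[2]{\medskip\noindent\textbf{Theorem \ref{#1}.} \emph{#2}\medskip}

\title{Load Balancing with Many Dispatchers:\\ How Sparse Can Communication Be in Heavy Traffic?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mendelson and Kuang showed that a single dispatcher can send every job to a queue within $x$ of the shortest using $O(1/x^2)$ messages per job. We determine how far this guarantee can be pushed when the traffic is split equally among $L$ dispatchers. The setting has a fixed number of identical exponential servers, Poisson arrivals at load close to one, and point-to-point messages.

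We prove that the least number of messages per job, over all protocols, is of order
\[
\min\Big\{1,\ \frac1{x^2}+\frac1x\log\Big(1+\frac L{x^2}\Big)\Big\}.
\]
The quadratic rate is therefore optimal, and it remains attainable exactly when $L=O(x)$. When $x\to\infty$, $L/x^2\to\infty$, $\log L=o(x)$ and the load is $1-o(1/x)$, the optimum is $(1+o(1))\log(L/x^2)/x$, where a query and its reply count as one message. We also find the threshold in the heavy-traffic diffusion limit with scaling parameter $n$: the queues can be balanced to within $o(\sqrt n)$ over a finite horizon if and only if the message budget is $\omega(\min\{\sqrt n,1+L/\sqrt n\})$. The lower bounds allow unlimited memory, arbitrarily long messages, and senders that see the whole system.
\end{abstract}

\section{Introduction}

A load balancer must keep jobs away from long queues, and it pays in messages to learn where those queues are. \citet{MK} showed that the price can be very low. In their design the load balancer emulates each queue, and a server speaks only when the emulation is wrong by $x$. For exponential service times, a heavily loaded server then sends $O(1/x^2)$ messages per job. They also proved that, in a diffusion scaling with $\Theta(n)$ events per unit of time, a communication rate of $\omega(\sqrt n)$ is enough to keep the queues balanced.

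These results are upper bounds, and they concern one load balancer that handles every job. Large services often spread their traffic over many load balancers, or \emph{dispatchers} \citep{LSQ,LED}. When each client routes its own requests, the dispatchers can far outnumber the servers. A message then reaches a party that controls only a small share of the traffic, and copying every update to all $L$ dispatchers multiplies its cost by $L$. This leads to our question:
\begin{center}
What is the least communication that keeps routing accurate,\\ and how does it depend on the number of dispatchers?
\end{center}

\paragraph{Steering in Place of Approximation} Call a protocol \emph{$x$-accurate} if every job joins a queue that exceeds the shortest by at most $x$. Joining the shortest approximated queue is $2y$-accurate when the approximation error is at most $y$. Accuracy does not, however, require every dispatcher to receive updates. A few informed dispatchers can hold the queues together, and while they succeed the others may route blindly.

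A rough count predicts the cost. Over a period of length $x^2$, service fluctuations create an imbalance of order $x$, so about $x$ jobs must be redirected. One dispatcher handles about $x^2/L$ jobs in that period. Hence about $1+L/x$ dispatchers must be notified per $x^2$ jobs. When $L>x^2$, most notifications are wasted, and it is cheaper to let a fraction $q$ of the jobs ask where to go. The imbalance still reaches $x$ with probability about $e^{-qx}$, and then the dispatchers must be warned after all. Equating $q$ with $Lx^{-3}e^{-qx}$ produces a logarithm. We prove that no protocol beats this count, and that one protocol achieves it without ever misrouting a job.

\paragraph{Preview of Main Contributions} Throughout, the number of servers is fixed, service times are i.i.d.\ exponential, the dispatchers receive equal Poisson streams, and each message has one recipient.
\begin{enumerate}
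\item \emph{The optimal message rate.} For loads between $1-c/x$ and $1$, we determine the optimal rate of $x$-accurate protocols up to constant factors, for all $L$ and $x$ (Theorem \ref{thm:order} and Table \ref{tab}). With one dispatcher the exponent $2$ of Mendelson and Kuang cannot be improved. Their rate can be kept with as many as $x$ dispatchers, which saves a factor $x$ over copying the updates.
\item \emph{A sharp constant.} If $x\to\infty$, $L/x^2\to\infty$, $\log L=o(x)$ and the load is $1-o(1/x)$, the optimal rate is asymptotic to $\log(L/x^2)/x$ (Theorem \ref{thm:sharp}). The constant is the same for every fixed number of servers.
\item \emph{The diffusion-scale threshold.} At load $1-\beta/\sqrt n$, balanced queues and asymptotic optimality are each achievable if and only if the budget is $\omega(\min\{\sqrt n,1+L/\sqrt n\})$ messages (Theorem \ref{thm:diff}). The condition $\omega(\sqrt n)$ is thus necessary precisely when $L=\Omega(n)$.
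\end{enumerate}

\begin{table}[h]
\centering
\begin{tabular}{|l|l|l|}
\hline
Dispatchers & Messages per job & Attained by\\
\hline
$L\le x$ & $1/x^2$ & notifying $O(1)$ dispatchers at a typical time\\
$x\le L\le x^2$ & $L/x^3$ & notifying $O(L/x)$ dispatchers at a typical time\\
$x^2\le L\le e^x$ & $\log(1+L/x^2)/x$ & sparse queries and rare notifications\\
$L\ge e^x$ & $1$ & a query for every job\\
\hline
\end{tabular}
\caption{The order of the optimal message rate for $x$-accurate routing under heavy load.}
\label{tab}
\end{table}

\paragraph{Organization} Section \ref{sec:model} gives the model and the theorems, and Section \ref{sec:related} reviews earlier work. Section \ref{sec:protocol} constructs the protocol behind the upper bounds. Section \ref{sec:silent} develops the coupling behind the lower bounds. Section \ref{sec:accuracy} proves the results on accuracy, and Section \ref{sec:diff} proves the diffusion-scale threshold.

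\paragraph{Notation} We write $[K]=\{1,\dots,K\}$, and $f(J]=f(s,t]=f(t)-f(s)$ for an interval $J=(s,t]$. Logarithms are natural. The letters $c,C$ denote positive constants that may change between lines. They depend only on the number of servers unless we say otherwise.

\section{The Model and Summary of Contributions}\label{sec:model}

\subsection{The Model}

\subsubsection{The Environment Component}
There are $K\ge2$ servers and $L\ge1$ dispatchers, and the system starts empty. Jobs reach dispatcher $j$ according to a Poisson process $A^j$ of rate $K\lambda/L$, where $\lambda\in[1/2,1]$ is the load. A job is routed on arrival and is never moved afterwards. Server $i$ has a rate-one Poisson process $S_i$ of potential services. A point of $S_i$ is a departure if queue $i$ is nonempty, and is \emph{unused} otherwise. These $K+L$ processes are independent.

Let $A_i$ count the jobs routed to server $i$, and let $U_i$ count its unused services. The queue length is $Q_i=A_i-S_i+U_i$. Write $A,S,U,Q_\Sigma$ for the sums over servers, and define the \emph{imbalance}
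\[
R(t)=\max_iQ_i(t)-\min_iQ_i(t).
\]
The \emph{pooled queue} is the M/M/1 queue $Q^*=A-S+U^*$, where $U^*(t)=\sup_{s\le t}(S-A)(s)$. Since $U$ is nondecreasing and $Q_\Sigma\ge0$, the \emph{excess}
\[
\Delta:=Q_\Sigma-Q^*=U-U^*
\]
is nonnegative under every routing rule.

\subsubsection{The Communication Component}
All parties have a common clock and a common random seed, independent of the Poisson processes. Let $\calF_t$ be generated by the seed and by those processes up to time $t$. Any party may send a message to any other. A message has one recipient, arrives instantly, and may have any content. We require only that the times, recipients and contents of messages be adapted to $(\calF_t)$. Let $M(t)$ be the number of messages in $[0,t]$.

\subsubsection{The Resource Allocation Component}
When a job arrives at time $s$, its dispatcher takes an \emph{action} in $[K]\cup\{?\}$. The action is a measurable function of $s$, the seed, the dispatcher's earlier arrival times, and the times and contents of the messages it received strictly before $s$. Action $i$ sends the job to server $i$. Action ``?'' is a \emph{query}: the dispatcher receives an immediate reply and then routes the job. A query with its reply counts as one message, received by that dispatcher.

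A \emph{protocol} specifies the messages and the actions. The definition lets senders see the entire past, and it lets dispatchers draw conclusions from silence. Our lower bounds hold in this generality. Our upper bounds use \emph{local} protocols, in which a server acts only on its own queue length and on the messages it has received. Messages between servers are included in $M$.

\subsubsection{Metrics for Communication, Accuracy and Performance}
The \emph{message rate} of a protocol is its number of messages per job,
\[
m=\limsup_{t\to\infty}\frac{\E M(t)}{K\lambda t}.
\]
A protocol is \emph{$x$-accurate} if, almost surely, every job that joins a queue $i$ at a time $s$ finds $Q_i(s-)\le\min_kQ_k(s-)+x$. Let $m^*=m^*(K,L,x,\lambda)$ be the infimum of $m$ over $x$-accurate protocols. Let $m^\circ$ be the infimum over those that never query, so that no job waits for a reply.

For the diffusion scale, fix $T>0$ and $\beta\ge0$. The $n$th system has load $\lambda_n=1-\beta/\sqrt n$ and $L_n$ dispatchers, and runs on $[0,nT]$. This is the same as multiplying all rates by $n$ and running on $[0,T]$. A sequence of protocols has \emph{SDDP} (sub-diffusivity of the deviation process, \citealp{AKM}) if $n^{-1/2}\sup_{t\le nT}R(t)\to0$ in probability. It is \emph{asymptotically optimal} if $n^{-1/2}\sup_{t\le nT}\Delta(t)\to0$ in probability. The first notion is the one used by \citet{MK}. The second is the queue-length analogue of their workload optimality.

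\subsection{Summary of Main Results}

\paragraph{The Communication-Accuracy Link} Define
\[
\Psi(L,x)=\min\Big\{1,\ \frac1{x^2}+\frac1x\log\Big(1+\frac L{x^2}\Big)\Big\},
\qquad
\Psi^\circ(L,x)=\frac1{x^2}+\frac L{x^3}.
\]

\begin{theorem}\label{thm:order}
For every $K\ge2$ there are $c,C>0$ such that, for all $L\ge1$, $x\ge1$ and $1-c/x\le\lambda\le1$,
\[
c\,\Psi\le m^*\le C\,\Psi\qquad\text{and}\qquad c\,\Psi^\circ\le m^\circ\le C\,\Psi^\circ .
\]
Local protocols achieve the upper bounds.
\end{theorem}

Queries therefore gain at most a constant factor while $L\le x^2$. Beyond that point they turn a linear dependence on $L$ into a logarithmic one. In the logarithmic range we identify the constant.

\begin{theorem}\label{thm:sharp}
Fix $K\ge2$. If $x\to\infty$, $L/x^2\to\infty$, $\log L=o(x)$ and $(1-\lambda)x\to0$, then
\[
m^*=(1+o(1))\,\frac{\log(L/x^2)}{x}.
\]
Local protocols achieve this rate.
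\end{theorem}

\paragraph{Connecting Communication to Performance} The last theorem imposes no accuracy requirement on individual jobs. Put $\psi_n=\min\{\sqrt n,\ 1+L_n/\sqrt n\}$.

\begin{theorem}\label{thm:diff}
Fix $K\ge2$, $T>0$, $\beta\ge0$ and any sequence $(L_n)$.
\begin{enumerate}
\item[(i)] If $\phi_n/\psi_n\to\infty$, there are local protocols with $\E M(nT)\le\phi_n$ for large $n$ that have SDDP and are asymptotically optimal.
\item[(ii)] If a sequence of protocols has SDDP or is asymptotically optimal, then $\E M(nT)/\psi_n\to\infty$.
\end{enumerate}
\end{theorem}

\begin{remark}
We do not determine how the constants in Theorem \ref{thm:order} depend on $K$. The diffusion results of \citet{MK} also allow non-exponential service, unequal servers and time-varying load, none of which is treated here.
\end{remark}

\section{Related Work}\label{sec:related}

\paragraph{Sparse Communication with One Dispatcher} The quadratic rate is Theorems 2.4 and 2.5 of \citet{MK}, and the condition $\omega(\sqrt n)$ comes from their Theorems 7.3 and 8.1. They prove a lower bound only for maintaining the exact state. For $L=1$, Theorem \ref{thm:diff}(i) is essentially a combination of their Theorems 2.4 and 7.3, although they do not state it. \citet{LZ} show that periodic updates to one dispatcher preserve heavy-traffic delay optimality if the period grows more slowly than the inverse square root of the spare capacity.

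\paragraph{Multiple Dispatchers} \citet{LSQ} prove stability when each dispatcher routes by its own estimates of the queues. \citet{LED} prove heavy-traffic delay optimality for a class of such policies, assuming that each estimate is refreshed in each slot with probability bounded away from zero. \citet{GVM} address herding among dispatchers. These works analyze particular classes of policies. We know of no earlier lower bound on the message rate that holds for all protocols and grows with the number of dispatchers.

\paragraph{Steering a Small Fraction of the Jobs} The closest antecedent of our protocol is the marginal join-the-shortest-queue policy of \citet{BBE}. It sends order $\sqrt n$ of $n$ jobs to the shortest queue and routes the rest uniformly. They show that its diffusion limit has no state space collapse, and that it approaches collapse in steady state as the constant grows. The idea of steering only a few jobs is taken from their policy. We add a way to steer by notifications, which is cheaper when $L=o(x^2)$, and an escalation rule that makes every job accurate. Theorem \ref{thm:diff} shows that their $\sqrt n$ barrier applies to all protocols when $L=\Omega(n)$, and can be broken when $L=o(n)$.

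\paragraph{Lower Bounds} \citet{GTZ} bound the delay of symmetric policies with limited memory and messages, as the number of servers grows. \citet{BBL} bound the throughput of dispatcher-driven schemes under a strict queue limit. Both consider one dispatcher. We restrict neither memory, nor symmetry, nor the party that initiates a message.

\paragraph{Methodology} Our servers use threshold triggers, as in \citet{MK} and in event-based sampling \citep{AB}. Tightening local thresholds as a global limit approaches is standard in distributed monitoring \citep{CMY}. Exponential drift bounds go back at least to \citet{Hajek}. Lemma \ref{lem:balance} is a quantitative version of the last-arrival argument in the SDDP proofs of \citet{AKM} and \citet{MK}.

\section{The Steering Protocol}\label{sec:protocol}

\subsection{Overview}
Server $1$ doubles as a coordinator. It follows the distance $d$ between a smoothed imbalance and the limit $x$. It has the queues monitored to a precision proportional to $d$, and has a fraction of order $1/d$ of the jobs steered to a shortest queue. Small values of $d$ are expensive, but the steering makes them rare enough that the average cost is that of a typical state.

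\subsection{Definition and Guarantees}
Fix $\delta\in(0,1/2]$. Let $\eta>0$ be sufficiently small in terms of $K$ and $\delta$, and put $a=\eta^{-2}$ and $d_0=\eta^{-3}$. In this section $c,C$ may depend on $K$, $\delta$ and $\eta$, whereas the constants in $O(\cdot)$ depend only on $K$. The protocol has a parameter $D$, and we assume
\begin{equation}\label{eq:D}
d_0<D\le x/2,\qquad 1-1/D\le\lambda\le1 .
\end{equation}
The value $x=\infty$ is allowed. For $z\in\mathbb R^K$ and $u\in\mathbb R$, define
\[
g(z)=\sum_iz_i+K\eta D\log\sum_ie^{-z_i/(\eta D)},
\qquad
d(u)=\max\big\{d_0,\ \min\{D,\,x-u\}\big\}.
\]
The function $d$ is $1$-Lipschitz. The function $g$ exceeds $\sum_i(z_i-\min_kz_k)$ by an amount in $[0,K\eta D\log K]$, so
\begin{equation}\label{eq:gR}
R\le g(Q)\le KR+K\eta D\log K .
\end{equation}

\begin{definition}[The steering protocol]
The query probability is $q=0$ in the \emph{query-free version} and $q=(1+2\delta)a/D$ in the \emph{querying version}. Time is divided into epochs. At the start $t_k$ of epoch $k$, the coordinator polls the servers, picks a shortest queue $i_k$ as the \emph{target}, and computes
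\[
g_k=g(Q(t_k)),\qquad d_k=d(g_k),\qquad h_k=\frac{d_k}{d_0},\qquad
r_k=\begin{cases}(1+2\delta)a/d_k,&d_k>d_0,\\ 1,&d_k=d_0.\end{cases}
\]
\begin{itemize}
\item Let $v_k=(r_k-q)/(1-q)$. If $v_k>0$, the coordinator notifies $\lceil Lv_k\rceil$ dispatchers of $i_k$ and $v_k$, and it releases them when the epoch ends.
\item Each job queries the coordinator with probability $q$, and in that case goes to the target. A notified dispatcher sends each of its remaining jobs to the target with probability $Lv_k/\lceil Lv_k\rceil$. All other jobs are routed uniformly at random.
\item The coordinator sends $h_k$ to the servers. The epoch ends when some server $i$ observes $|Q_i(t)-Q_i(t_k)|\ge h_k$ and reports this.
\end{itemize}
\end{definition}

The protocol is local. We have $0\le v_k\le r_k\le1/h_k\le1$. During epoch $k$, jobs join queue $i$ at rate
\[
\alpha_i=\lambda(1-r_k)+K\lambda r_k\one\{i=i_k\}.
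\]
Apart from queries, the epoch uses at most $f_k:=5K+2Lv_k$ messages.

\begin{proposition}\label{prop:upper}
Assume \eqref{eq:D}.
\begin{enumerate}
\item[(i)] If $x<\infty$, the protocol is $x$-accurate. The query-free version has $m\le C(D^{-2}+LD^{-3})$. The querying version has
\[
m\le(1+2\delta)\frac aD+C\big(D^{-2}+LD^{-3}e^{-ax/D}\big).
\]
\item[(ii)] If $x=\infty$, then $\PP(\sup_{s\le t}R(s)\ge y)\le C(1+t/D^2)e^{-y/D}$ for all $t,y>0$. Moreover, $\E M(t)\le C(1+t/D^2)(1+L/D)$ in the query-free version, and $\E M(t)\le C(1+t/D)$ in the querying version.
\end{enumerate}
\end{proposition}

\subsection{A Drift Inequality}
Let $w_i(z)=e^{-z_i/(\eta D)}/\sum_ke^{-z_k/(\eta D)}$. Differentiation gives
\begin{equation}\label{eq:deriv}
p_i:=\partial_ig=1-Kw_i,\qquad |p_i|\le K,\qquad\sum_ip_i=0,\qquad 0\le\partial_i^2g\le\frac K{\eta D}.
\end{equation}
For $t\in[t_k,t_{k+1})$, every queue is within $h_k=\eta^3d_k$ of its value at $t_k$. Hence
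\begin{equation}\label{eq:epoch}
|g(Q(t))-g_k|\le K^2h_k\le\eta^2d_k,\qquad |d(g(Q(t)))-d_k|\le\eta^2d_k .
\end{equation}
The pair $(Q(t),Q(t_k))$ is a Markov chain. Let $\calG$ be its generator, and define
\[
\Phi(u)=\int_0^u\frac{a}{d(v)}\,\mathrm dv,\qquad V(z)=e^{\Phi(g(z))}.
\]

\begin{lemma}\label{lem:drift}
We have $V(0)\le e^a$, and $\calG V\le(C-cV)/D^2$ in every state.
\end{lemma}

\begin{proof}
Consider a state $Q$ in epoch $k$. Write $g=g(Q)$, $r=r_k$ and $\theta=\Phi'(g)=a/d(g)$. Then $a/D\le\theta\le\eta$. We also have $r\ge(1+\delta)\theta$: this is clear if $r=1$, and follows from \eqref{eq:epoch} otherwise.

Within distance $K$ of $g$ we have $d\ge d(g)/2$, and hence $|\Phi''|\le a/d^2\le4\eta^2\theta^2$ almost everywhere. By \eqref{eq:deriv}, $\partial_i^2g\le K\eta a/D\le K\eta\theta$. Thus a step $\pm e_i$ changes $\Phi(g)$ by $\pm\theta p_i+O(\eta\theta^2)$, and
\[
\frac{V(Q\pm e_i)}{V(Q)}-1=\pm\theta p_i+\tfrac12\theta^2p_i^2+O(\eta\theta^2).
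\]
If $Q_i=0$, then coordinate $i$ is minimal along the segment from $Q$ to $Q-e_i$. On that segment $w_i\ge1/K$ and $p_i\le0$, so $V(Q-e_i)\ge V(Q)$. We therefore get an upper bound on $\calG V$ by including a departure term for every queue, empty or not. Using $\sum_ip_i=0$ and $\theta\le\min\{\eta,r\}$,
\[
\frac{\calG V}V\le K\lambda r\theta\,p_{i_k}+\theta^2\sum_ip_i^2+O(\eta r\theta).
\]
Put $\kappa=K\max_iw_i-1\ge0$. Then $\sum_ip_i^2=K^2\sum_iw_i^2-K\le K\kappa$. The target is within $2h_k\le2\eta^3D$ of the shortest queue, so $w_{i_k}\ge e^{-2\eta^2}\max_iw_i$ and $p_{i_k}\le-\kappa+2K\eta^2$. Since $1-\lambda\le\eta$ and $r-\theta\ge\delta r/2$,
\begin{equation}\label{eq:gen}
\frac{\calG V}V\le-K\kappa\theta(r-\theta)+O(\eta r\theta)\le r\theta\Big(-\frac{K\kappa\delta}2+O(\eta)\Big).
\end{equation}

If $R\ge\eta D$, then $\max_iw_i\ge1/(K-1+e^{-1})$, so $\kappa\ge1/(2K)$. For small $\eta$, \eqref{eq:gen} gives $\calG V\le-\delta r\theta V/8\le-cV/D^2$.

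If $R<\eta D$, then $g\le D/2$ by \eqref{eq:gR}, and $g_k\le D\le x-D$ by \eqref{eq:epoch}. Hence $d_k=d(g)=D$, $r\le2a/D$ and $V\le e^a$. Now \eqref{eq:gen} gives $\calG V\le C/D^2$. This case includes the empty state, and the two cases together prove the lemma.
\end{proof}

\subsection{Proof of Proposition \ref{prop:upper}}

\emph{Accuracy.} If $d_k>d_0$, then $d_k\le x-g_k$. By \eqref{eq:gR} and \eqref{eq:epoch}, $R\le x$ on $[t_k,t_{k+1})$, so any routing decision is accurate. If $d_k=d_0$, then $h_k=r_k=1$. Such an epoch ends at the first change of $Q$, and a job arriving in it joins a shortest queue.

\emph{Moment bounds.} The chain jumps at rate at most $2K$, and a jump changes $V$ by a bounded factor. Dynkin's formula therefore applies, and Lemma \ref{lem:drift} gives
\begin{equation}\label{eq:avgV}
\E\int_0^tV(Q(s))\,\mathrm ds\le C(t+D^2).
\end{equation}
It also gives $\E V(Q(\sigma))\le C(1+t/D^2)$ for every stopping time $\sigma\le t$. Since $V\ge e^{R/D}$, stopping when $R$ first reaches $y$ proves the tail bound in (ii).

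\emph{Counting epochs.} During epoch $k$, the drift of $\sum_i(Q_i-Q_i(t_k))^2$ is at most
\[
2K+2\sum_i\big(Q_i-Q_i(t_k)\big)\big(\alpha_i-\one\{Q_i>0\}\big).
\]
A summand with $Q_i=0$ is nonpositive. Any other summand is at most $h_k(1-\lambda+Kr_k)\le1+K$. So the drift is at most $4K^2$. Apply this to the process
\[
\sum_k\frac{f_k}{h_k^2}\sum_i\big(Q_i(\min\{t,t_{k+1}\})-Q_i(\min\{t,t_k\})\big)^2,
\]
to which each completed epoch contributes at least $f_k$. With $k(s)$ denoting the epoch in progress at time $s$, we obtain
\begin{equation}\label{eq:count}
\E\sum_{k:\,t_{k+1}\le t}f_k\le4K^2\,\E\int_0^t\frac{f_{k(s)}}{h_{k(s)}^2}\,\mathrm ds .
\end{equation}
If $x=\infty$, then $h_k=D/d_0$ for all $k$. Also $f_k\le C(1+L/D)$ in the query-free version, and $f_k=5K$ in the querying version. Adding the unfinished epoch and the $K\lambda qt$ expected queries completes (ii).

\emph{The message rate.} Let $x<\infty$. Integrating $a/d$ and using $a\ge3$ gives
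\begin{equation}\label{eq:Vlow}
V\ge e^{a\min\{g,\,x-D\}/D}\,\big(D/d(g)\big)^3 .
\end{equation}
By \eqref{eq:epoch} and $v_k\le1/h_k$, throughout epoch $k$,
\[
\frac{f_k}{h_k^2}\le C\big(D^{-2}+LD^{-3}\one\{v_k>0\}\big)\big(D/d(g)\big)^3 .
\]
By \eqref{eq:Vlow}, this is at most $C(D^{-2}+LD^{-3})V$. In the querying version, $v_k>0$ requires $d_k<D$. Then $g_k>x-D$, and so $g\ge x-2D$. In that version \eqref{eq:Vlow} improves the bound to $C(D^{-2}+LD^{-3}e^{-ax/D})V$. Substitute these bounds in \eqref{eq:count} and use \eqref{eq:avgV}. The unfinished epoch costs at most $5K+2L$ messages and does not affect $m$. Queries add $q$ messages per job. This proves (i). \qed

\section{Routing Under Silence}\label{sec:silent}

We now turn to arbitrary protocols. A dispatcher may read a great deal into the absence of messages. Its behavior in that absence is nevertheless fixed in advance, and so cannot depend on the coming service fluctuations. We compare the real system with this behavior.

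Let $t$ be a finite stopping time, let $\tau>0$ be $\calF_t$-measurable, and consider the \emph{window} $J=(t,t+\tau]$. Write $\PP_t$ and $\E_t$ for conditioning on $\calF_t$.

\begin{definition}[Labels and informed jobs]
Take the jobs that reach one dispatcher during $J$, in order. The \emph{label} of a job is the action that the dispatcher would take on it had the dispatcher received no message since time $t$. Once a job is labeled ``?'', all later jobs of that dispatcher in $J$ are labeled $1$. A job arriving at time $s\in J$ is \emph{informed} if its dispatcher really did receive a message in $(t,s)$.
\end{definition}

Let $N_i$ and $N_?$ be the numbers of jobs labeled $i$ and ``?'', so that $\sum_iN_i+N_?=A(J]$. Let $B$ be the number of informed jobs.

\begin{lemma}\label{lem:silent}
Every protocol has the following properties.
\begin{enumerate}
\item[(a)] Given $\calF_t$, the labels at dispatcher $j$ are a function of the points of $A^j$ in $J$.
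\item[(b)] $N_?\le M(J]$, and $N_i-B\le A_i(J]\le N_i+N_?+B$ for every $i$.
\item[(c)] $B=0$ if $M(J]=0$, and $\E_tB\le(K\tau/L)\,\E_tM(J]$. This remains true if informed jobs and messages are both counted only up to a stopping time in $J$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from the definition of an action.

A dispatcher has at most one job labeled ``?''. When that job arrives, the dispatcher either has already received a message in $J$ or makes a query. This proves $N_?\le M(J]$, and shows that all its later jobs are informed. Hence the action taken on any uninformed job equals its label, which gives the rest of (b).

For (c), let $I_j(s)$ indicate that dispatcher $j$ received a message in $(t,s)$. This process is predictable, and $B=\sum_j\int_JI_j\,\mathrm dA^j$. Therefore
\[
\E_tB=\frac{K\lambda}L\,\E_t\int_J\sum_jI_j(s)\,\mathrm ds\le\frac{K\tau}L\,\E_tM(J].
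\]
The same calculation applies to the stopped integrals.
\end{proof}

\section{The Communication-Accuracy Link}\label{sec:accuracy}

\subsection{Probabilistic Tools}
We use three standard facts. First, let $W$ be a linear combination of the centered versions of $A,S_1,\dots,S_K$, with coefficients at most $K$ in absolute value. The maximal form of Bernstein's inequality gives
\begin{equation}\label{eq:bern}
\PP\Big(\sup_{u\le\tau}|W(u)|\ge z\Big)\le2\exp\Big(-\frac{cz^2}{\tau+z}\Big),\qquad z,\tau>0 .
\end{equation}
Second,
\begin{equation}\label{eq:anti}
\PP\big(S(\tau)-KS_i(\tau)\ge z\big)\ge c\,e^{-Cz^2/\tau},\qquad z\ge0,\ \tau\ge1 .
\end{equation}
Indeed, the event occurs if $S_i(\tau)\le\tau$ and $S_k(\tau)\ge\tau+z$ for all $k\ne i$. The first condition has probability at least $c$. By Stirling's formula, each of the others has probability at least $ce^{-Cz^2/\tau}$.

Third, we use the following case of the G\"artner--Ellis theorem \citep[Theorem 2.3.6]{DZ}. If $v_n\to\infty$ and $v_n^{-1}\log\E e^{uv_nY_n}\to u^2/2$ for every real $u$, then $v_n^{-1}\log\PP(Y_n>1)\to-1/2$.

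\subsection{From Accuracy to Messages}
Departures can push the imbalance above $x$ even if every job is routed accurately. They rarely push it much further.

\begin{lemma}\label{lem:balance}
For every $\delta\in(0,1]$ there are $c_\delta,C_\delta>0$, depending only on $K$ and $\delta$, such that every $x$-accurate protocol satisfies $\PP(R(t)>(1+\delta)x)\le C_\delta e^{-c_\delta x}$ for all $t\ge0$.
\end{lemma}

\begin{proof}
We may assume $\delta x\ge2$. Suppose that $R(t)>(1+\delta)x$, and let $i$ and $k$ be a longest and a shortest queue at time $t$. Let $\sigma\le t$ be the time of the last arrival to queue $i$, and put $I=(\sigma,t]$. Accuracy gives $Q_i(\sigma)\le Q_l(\sigma)+x+1$ for all $l$. Queue $i$ is nonempty throughout $I$, so $Q_i(t)=Q_i(\sigma)-S_i(I]$. Combine these facts with $Q_k(t)\ge Q_k(\sigma)-S_k(I]$, and then with $KQ_i(t)\ge Q_\Sigma(t)\ge Q_\Sigma(\sigma)+A(I]-S(I]$. We get
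\begin{equation}\label{eq:two}
S_k(I]-S_i(I]\ge\delta x/2,\qquad A(I]-S(I]+KS_i(I]\le2Kx .
\end{equation}
Now fix $i$ and $k$, and run the Poisson processes backwards from $t$. By \eqref{eq:bern}, the probability that the first inequality holds for some $I=(t-u,t]$ with $u\le8x$ is at most $2e^{-c\delta^2x}$. The left side of the second inequality has mean $K\lambda u\ge Ku/2$. For $u>8x$, that inequality requires a deviation of at least $Ku/4$. Applying \eqref{eq:bern} to the ranges $u\in(2^lx,2^{l+1}x]$, $l\ge3$, bounds its probability by $Ce^{-cx}$. Sum over $i$ and $k$.
\end{proof}

Fix an $x$-accurate protocol, a number $\bar m>m$, and parameters satisfying
\[
x\ge2,\qquad 1-1/x\le\lambda\le1,\qquad 0<\delta\le1/2,\qquad x\le\tau\le x^2,\qquad\Gamma\ge6K .
\]
Draw $t$ uniformly from $\{0,\tau,\dots,(k_0-1)\tau\}$, independently of the system, and regard it as known at time zero. Consider the window $J=(t,t+\tau]$ and the event $H=\{Q^*(t)\ge\Gamma x\}$. For the M/M/1 queue, $\PP(Q^*(s)<\Gamma x)\to1-\lambda^{\lceil\Gamma x\rceil}$ as $s\to\infty$. We can therefore fix $k_0$ so large that
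\begin{equation}\label{eq:typical}
\E M(J]\le K\bar m\tau,\qquad \PP(H^c)\le2\Gamma x(1-\lambda)+1/x .
\end{equation}
Define
\[
X_i=K\big(Q_i(t)+N_i-S_i(J]\big)-\big(Q_\Sigma(t)+A(J]-S(J]\big),
\qquad
F=\Big\{\max_iX_i\ge(K-1)(1+2\delta)x\Big\}.
\]
On $F$, following the labels would make some queue too long, even if every query were used to avoid it. Informed jobs must make up the difference.

\begin{lemma}\label{lem:key}
There is $c_0>0$, depending only on $K$, such that the quantity
\[
\pi:=\PP(F\cap H)-2e^{-c_0\Gamma x^2/\tau}-2KC_\delta x^2e^{-c_\delta x}
\]
satisfies
\[
\bar m\ge\pi\max\Big\{\frac1{K\tau},\ \frac{\delta xL}{2K^2\tau^2}\Big\}.
\]
\end{lemma}

\begin{proof}
By Lemma \ref{lem:silent}(b), $Q_i(t+\tau)\ge Q_i(t)+N_i-B-S_i(J]$. Hence, for every $i$,
\[
(K-1)R(t+\tau)\ge KQ_i(t+\tau)-Q_\Sigma(t+\tau)\ge X_i-KB-U(J].
\]
So $B\ge\delta x/2$ on $F$, unless $R(t+\tau)>(1+\delta)x$ or $U(J]>0$. Lemma \ref{lem:balance} bounds the probability of the first exception by $C_\delta e^{-c_\delta x}$.

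An unused service at time $s$ requires $R(s-)>2x$ or $Q^*(s-)\le Q_\Sigma(s-)\le2Kx$. The expected number of points of $S$ in $J$ with $R(s-)>2x$ is at most $K\tau C_\delta e^{-c_\delta x}$. On $H$, the other alternative requires $A-S$ to fall by $(\Gamma-2K)x$ from its value at $t$. Its mean falls by at most $K(1-\lambda)\tau\le Kx$, which leaves a deviation of at least $\Gamma x/2$. By \eqref{eq:bern} and $x\le\tau$, this has probability at most $2e^{-c_0\Gamma x^2/\tau}$.

We conclude that $\PP(B\ge\delta x/2)\ge\pi$. By Lemma \ref{lem:silent}(c) and Markov's inequality,
\[
\pi\le\min\Big\{1,\ \frac{2K\tau}{\delta xL}\Big\}\,\E M(J].
\]
Now apply \eqref{eq:typical}.
\end{proof}

\subsection{Main Communication-Accuracy Results}
We restate each theorem before proving it.

\restate{thm:order}{For every $K\ge2$ there are $c,C>0$ such that $c\Psi\le m^*\le C\Psi$ and $c\Psi^\circ\le m^\circ\le C\Psi^\circ$ for all $L\ge1$, $x\ge1$ and $1-c/x\le\lambda\le1$. Local protocols achieve the upper bounds.}

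\begin{proof}[Proof of the upper bounds]
If the servers report every change to a coordinator, all jobs can be sent to a shortest queue. This costs at most $3$ messages per job when every job queries. It costs at most $2+2L$ when the coordinator instead relays every change to all dispatchers. These two protocols settle the case of bounded $x$.

Take $\delta=1/2$ in Section \ref{sec:protocol}, and assume $x>2d_0$. Proposition \ref{prop:upper}(i) with $D=x/2$ gives $m^\circ\le C\Psi^\circ$. If $L\le x^2$, then $\Psi^\circ\le2\Psi$, which gives the bound on $m^*$ too.

For $2a\le b<\eta x$, the choice $D=ax/b$ satisfies \eqref{eq:D}. The querying version then gives, for any fixed $\delta$,
\begin{equation}\label{eq:ub}
m^*\le\frac bx\Big(1+2\delta+C\,\frac bx+C\,b^2e^{-b}\frac L{x^2}\Big),
\end{equation}
with $C$ depending on $K$ and $\delta$. For $L>x^2$, take $b=2a+2\log(L/x^2)$, so that $b\le C\log(1+L/x^2)$. If $b<\eta x$, then \eqref{eq:ub} gives $m^*\le Cb/x\le C\Psi$. Otherwise $\Psi\ge c$, and we query for every job.
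\end{proof}

\begin{proof}[Proof of the lower bounds]
Fix an $x$-accurate protocol and $\bar m>m$. Set $b=\max\{1,\bar mx\}$ when bounding $m^*$, and $b=1$ when bounding $m^\circ$. We will choose constants $\Gamma$, $\gamma\in(0,1)$ and $x_0\ge\max\{8,1/\gamma\}$. Assume for now that
\[
x\ge x_0,\qquad b\le\gamma x,\qquad 1-\lambda\le1/(16\Gamma x).
\]
Use Lemma \ref{lem:key} with $\delta=1/2$ and $\tau=x^2/b$. We have $\E N_?\le Kx$. For $m^*$ this follows from Lemma \ref{lem:silent}(b) and \eqref{eq:typical}, and for $m^\circ$ no job is labeled ``?''. Since $\PP(H^c)\le1/4$, the event $H\cap\{N_?\le4Kx\}$ has probability at least $1/2$.

Condition on $\calF_t$ and on all arrivals to the dispatchers in $J$. By Lemma \ref{lem:silent}(a), this determines that event, and also an index $i$ maximizing $Q_i(t)+N_i$. It does not change the law of the potential services in $J$. For this index,
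\[
X_i\ge S(J]-KS_i(J]-N_? .
\]
Applying \eqref{eq:anti} with $z=6Kx$ gives $\PP(F\cap H)\ge3c_1e^{-C_1b}$, where $c_1$ and $C_1$ depend only on $K$.

Choose $\Gamma\ge6K$ so that $2e^{-c_0\Gamma b}\le c_1e^{-C_1b}$ for all $b\ge1$. Then choose $\gamma$ small and $x_0$ large, so that the last term in the definition of $\pi$ is also at most $c_1e^{-C_1b}$. Lemma \ref{lem:key} yields
\begin{equation}\label{eq:lb}
\bar m\ge c\,e^{-C_1b}\max\Big\{\frac b{x^2},\ \frac{b^2L}{x^3}\Big\}.
\end{equation}
If $b=1$, this says $\bar m\ge c\Psi^\circ\ge c\Psi$. If $b=\bar mx>1$, it gives $L/x^2\le Ce^{C_1b}$. Then $\log(1+L/x^2)\le Cb$, and so $\Psi\le Cb/x=C\bar m$.

It remains to remove two assumptions. If $x\ge x_0$ and $b>\gamma x$, then $b>1$, so we are bounding $m^*$ and $\bar m>\gamma\ge\gamma\Psi$. If $x<x_0$, the protocol is also $x_0$-accurate, and replacing $x$ by $x_0$ changes $\Psi$ and $\Psi^\circ$ by bounded factors. The load condition holds in all cases when the theorem's constant $c$ is at most $1/(16\Gamma x_0)$. Finally, let $\bar m\downarrow m$.
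\end{proof}

\restate{thm:sharp}{Fix $K\ge2$. If $x\to\infty$, $L/x^2\to\infty$, $\log L=o(x)$ and $(1-\lambda)x\to0$, then $m^*=(1+o(1))\log(L/x^2)/x$. Local protocols achieve this rate.}

\noindent\emph{Proof sketch.} The previous lower bound used only the randomness of service. When $L/x^2\to\infty$, almost every job in a window is the only one at its dispatcher. The dispatchers then cannot smooth their traffic, as round robin would, and the arrivals contribute at least as much variance as the services. Accounting for both and optimizing the window length gives the constant.

\begin{proof}
Put $\ell=\log(L/x^2)$, so that $\ell\to\infty$ and $\ell=o(x)$. Taking $b=(1+\delta)\ell$ in \eqref{eq:ub} gives $m^*\le(1+\delta)(1+2\delta+o(1))\ell/x$. Since $\delta$ is arbitrary, the upper bound follows.

For the lower bound, fix $\chi\in(0,1)$ and put $b=\chi\ell$. Suppose that along a subsequence there are $x$-accurate protocols with $m<\bar m:=b/x$. Choose $\delta\in(0,1/2]$ with $\chi(1+2\delta)^2<1$, and set
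\[
\tau=\frac{K-1}K\cdot\frac{x^2}b,\qquad\Gamma=\max\{6K,\ 5/c_0\}.
\]
Then $x=o(\tau)$ and $\tau=o(x^2)$. By Lemma \ref{lem:silent}(b) and \eqref{eq:typical}, $\E N_?\le(K-1)x$. The event
\[
G=H\cap\{R(t)\le2x\}\cap\{\E_tN_?\le(1+\delta)(K-1)x\}
\]
belongs to $\calF_t$. By Markov's inequality, \eqref{eq:typical} and Lemma \ref{lem:balance}, eventually $\PP(G)\ge\delta/2$. We now condition on $\calF_t$. All estimates below are uniform over histories in $G$.

\emph{The mean.} Let $i$ maximize $Q_i(t)+\E_tN_i$. Comparing this maximum with the average over servers gives
\begin{equation}\label{eq:mean}
\E_tX_i\ge-\E_tN_?\ge-(1+\delta)(K-1)x,\qquad
\E_tN_i\ge\lambda\tau-\frac{\E_tN_?}K-R(t)\ge(1-o(1))\tau .
\end{equation}

\emph{The variance.} Let $N_i^j$ count the jobs of dispatcher $j$ labeled $i$, and let $\xi_j=KN_i^j-A^j(J]$. Then
\[
X_i-\E_tX_i=\sum_{j=1}^L(\xi_j-\E_t\xi_j)+\big(S(J]-KS_i(J]\big).
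\]
By Lemma \ref{lem:silent}(a), these $L+1$ terms are conditionally independent. The last has variance $K(K-1)\tau$. We have $|\xi_j|\le KA^j(J]$, and $A^j(J]$ is Poisson with mean $\nu=K\lambda\tau/L\to0$. When $A^j(J]\le1$, we have $\xi_j^2=A^j(J]+K(K-2)N_i^j$. Therefore
\[
\operatorname{Var}_t\xi_j=\nu+K(K-2)\E_tN_i^j+O(\nu^2).
\]
Summing over $j$ and using \eqref{eq:mean}, we find that $\sigma^2:=\operatorname{Var}_tX_i$ satisfies
\[
(1-o(1))\,2K(K-1)\tau\le\sigma^2\le C\tau .
\]

\emph{The tail.} For $|\theta|\le1$, the third derivative of $\log\E_te^{\theta\xi_j}$ is a third central moment under an exponentially tilted law. Its absolute value is at most $8\,\E_t[|\xi_j|^3e^{|\xi_j|}]/\PP(A^j(J]=0)=O(\nu)$. The corresponding derivative for the service term is $O(\tau)$. Hence
\[
\log\E_te^{\theta(X_i-\E_tX_i)}=\tfrac12\sigma^2\theta^2+O(\tau|\theta|^3).
\]
Let $z=(K-1)(2+3\delta)x$. Then $z^2/\sigma^2\to\infty$ and $z/\sigma^2\to0$. The G\"artner--Ellis theorem applies to $Y=(X_i-\E_tX_i)/z$, with speed $z^2/\sigma^2$, along any sequence of histories in $G$. Its conclusion therefore holds uniformly. By \eqref{eq:mean}, $Y>1$ implies $F$, so
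\[
\PP_t(F)\ge\exp\Big(-(1+o(1))\frac{z^2}{2\sigma^2}\Big)\ge\exp\big(-(1+o(1))(1+3\delta/2)^2\,b\big).
\]

\emph{Conclusion.} Multiplying this bound by $\PP(G)\ge\delta/2$ gives a lower bound on $\PP(F\cap H)$. The two error terms in Lemma \ref{lem:key} are at most $2e^{-5b}$ and $e^{-c_\delta x/2}$ for large $x$. Both are negligible in comparison, since $b\to\infty$ and $b=o(x)$. Eventually $\pi\ge e^{-(1+2\delta)^2b}$, and the lemma gives
\[
\frac bx\ge c\,\delta\,\frac{b^2L}{x^3}\,e^{-(1+2\delta)^2b},
\qquad\text{that is,}\qquad
1\ge c\,\delta\,b\,e^{(1-\chi(1+2\delta)^2)\ell}.
\]
The right side tends to infinity, which is a contradiction.
\end{proof}

\section{Connecting Communication to Performance}\label{sec:diff}

The excess $\Delta=U-U^*$ increases only at an unused service. At such a time some queue is empty, so $\Delta\le Q_\Sigma\le KR$. Consequently
\begin{equation}\label{eq:excess}
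\sup_{s\le t}\Delta(s)\le K\sup_{s\le t}R(s),
\end{equation}
and SDDP implies asymptotic optimality. In this section constants may also depend on $\beta$ and $T$.

\restate{thm:diff}{Fix $K\ge2$, $T>0$, $\beta\ge0$ and $(L_n)$. (i) If $\phi_n/\psi_n\to\infty$, there are local protocols with $\E M(nT)\le\phi_n$ for large $n$ that have SDDP and are asymptotically optimal. (ii) Either property forces $\E M(nT)/\psi_n\to\infty$.}

\begin{proof}[Proof of (i)]
Choose $\gamma_n\to\infty$ with $\gamma_n=o(\sqrt n)$ and $\gamma_n^3=o(\phi_n/\psi_n)$. Run the steering protocol with $\delta=1/2$, $x=\infty$ and $D=\sqrt n/\gamma_n$. Condition \eqref{eq:D} holds for large $n$. Use the query-free version if $L_n\le n$, and the querying version otherwise. In both cases Proposition \ref{prop:upper}(ii) gives $\E M(nT)\le C\gamma_n^3\psi_n=o(\phi_n)$. For each $\eps>0$ it also gives
\[
\PP\Big(\sup_{t\le nT}R(t)\ge\eps\sqrt n\Big)\le C\gamma_n^2e^{-\eps\gamma_n}\to0 .
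\]
This is SDDP, and \eqref{eq:excess} gives asymptotic optimality.
\end{proof}

\noindent\emph{Proof sketch for (ii).} When the pooled queue holds about $y$ jobs, a server is likely to run dry within time $y^2$ unless about $y$ jobs are redirected. Each dyadic range of $y$ below $\sqrt n$ then costs at least a constant times $\psi_n$ messages. Asymptotic optimality forces a protocol to pay for an unbounded number of these ranges.

\begin{proof}[Proof of (ii)]
By \eqref{eq:excess}, we may assume asymptotic optimality. Let $\rho=\min\{1,\sqrt{T/2}\}$ and fix $\eps\in(0,\rho)$. The constants $c,c_2$ below do not depend on $\eps$. Define
\[
Y(t)=Q^*(t)+\eps\sqrt n,\qquad \mathcal E_n=\Big\{\sup_{t\le nT}\Delta(t)\ge\eps\sqrt n\Big\},
\]
so that $\PP(\mathcal E_n)\to0$.

\emph{The windows.} Put $t'_0=0$. For $k\ge1$, let $t_k$ be the first time from $t'_{k-1}$ onwards at which $Y\le\rho\sqrt n$, and let $y_k=Y(t_k)$. Let $t'_k$ be the smaller of $t_k+y_k^2$ and the first time after $t_k$ at which $Y<y_k/2$. We keep only the indices with $t_k\le nT/2$. For these, $t_k+y_k^2\le nT$.

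A window that runs its full length lasts at least $\eps^2n$. After a window that ends early, the next starts at once, with $y_{k+1}<y_k/2$. This can happen at most $\log_2(1/\eps)$ times in a row. The number of windows is therefore at most a constant $k_\eps$ that does not depend on $n$. Since $Y\ge y_k/2$ on $[t_k,t'_k)$,
\begin{equation}\label{eq:cover}
\int_0^{nT/2}\frac{\one\{Y(s)\le\rho\sqrt n\}}{Y(s)}\,\mathrm ds\le2\sum_ky_k .
\end{equation}

\emph{One window.} Write $t=t_k$, $y=y_k$ and $J=(t,t+y^2]$, and label the jobs in $J$ as in Section \ref{sec:silent}. Let $i$ minimize $N_i$. Let $F_k$ be the event that
\[
\sup_{u\in J}|(A-S)(t,u]|\le y/2,\qquad S(J]\ge y^2,\qquad S_i(J]\ge S(J]/K+4y .
\]
Here $\eps\sqrt n\le y\le\sqrt n$, and the mean of $(A-S)(J]$ is at most $K\beta y$ in absolute value. By the functional central limit theorem, the first two conditions hold together with conditional probability at least $c$ for large $n$. Now condition also on the arrivals to the dispatchers and on the superposed process $S$ in $J$. This determines $i$ and the first two conditions, while $S_i(J]$ is binomial with parameters $S(J]$ and $1/K$. By the central limit theorem, $\PP_t(F_k)\ge c_2>0$ for large $n$.

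On $F_k$ the window runs its full length, $U^*(J]\le y/2$, and $N_i\le A(J]/K\le S(J]/K+y/2$. Also $Q_i(t)\le Q_\Sigma(t)\le y+\Delta(t)$. By Lemma \ref{lem:silent}(b),
\[
U(J]\ge S_i(J]-A_i(J]-Q_i(t)\ge\tfrac52y-N_?-B-\Delta(t).
\]
It follows that
\[
\Delta(t+y^2)=\Delta(t)+U(J]-U^*(J]\ge2y-N_?-B .
\]
Let $M_k$ and $B_k$ count the messages and the informed jobs in $(t_k,t'_k]$. On $F_k$ we have $N_?+B\le M_k+B_k$. Since $y\ge\eps\sqrt n$, the event $F_k\setminus\mathcal E_n$ implies $M_k+B_k\ge y$. Thus
\[
\pi_k:=\PP_t(M_k+B_k\ge y)\ge c_2-\PP_t(\mathcal E_n).
\]
Lemma \ref{lem:silent}(c), Markov's inequality and $y\le\sqrt n$ now give
\[
\E_tM_k\ge\pi_k\max\Big\{1,\frac y{1+Ky^2/L_n}\Big\}
\ge\pi_k\,\frac y{\sqrt n}\max\Big\{1,\frac{\sqrt n}{1+Kn/L_n}\Big\}
\ge c\,\pi_k\,\frac y{\sqrt n}\,\psi_n .
\]

\emph{Summing over windows.} The intervals $(t_k,t'_k]$ are disjoint, so
\[
\frac{\E M(nT)}{\psi_n}\ge c\Big(c_2\,\E\sum_k\frac{y_k}{\sqrt n}-k_\eps\PP(\mathcal E_n)\Big).
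\]
The process $Q^*(n\,\cdot)/\sqrt n$ converges weakly to a reflected Brownian motion $Z$ started at zero, with drift $-K\beta$ and variance parameter $2K$. By \eqref{eq:cover}, the portmanteau theorem and Fatou's lemma,
\[
\liminf_{n\to\infty}\frac{\E M(nT)}{\psi_n}\ge c\int_0^{T/2}\E\Big[\frac{\one\{Z(s)+\eps<\rho\}}{Z(s)+\eps}\Big]\,\mathrm ds .
\]
For each $s>0$, the density of $Z(s)$ is bounded away from zero near the origin. By monotone convergence, the right side tends to infinity as $\eps\downarrow0$.
\end{proof}

\end{document}
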